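# Syzygies of Logarithmic Atoms and the Limits of Classical Partial Information Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic decomposition of Down and Mediano parameterises all linear combinations of Shannon entropies on a finite outcome space. Its authors asked whether it supports a partial information decomposition (PID) stronger than minimum mutual information (MMI). We study this question for two sources, calling a quantity *classical* if, on each outcome space, it switches among finitely many such combinations. We first determine all linear relations between atoms that hold when each source is independent of the target. We deduce that a continuous classical measure which vanishes whenever the first source is a garbling of the second must also vanish on an open set where the first source is the more informative about a noisy copy of the target. This happens already for three bits. Hence no continuous classical PID has the Blackwell property, or its less-noisy or more-capable analogue. Nor can a classical PID be non-negative, continuous, additive and determined by the source–target marginals, with unique information monotone in the target. We construct one that has all of these properties except additivity and that, unlike MMI, satisfies the identity axiom. For ternary variables, we show that even polynomial inequalities between entropies cannot define the Blackwell order. Finally, among label-invariant quantities given by one combination of atoms on each product of alphabets, the additive ones are exactly the linear combinations of regions of Yeung's $I$-measure.

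## I. Introduction

### A. Background

Yeung's $I$-measure [1] records the joint entropies of a system of variables. James and Crutchfield [2] showed how little this can say about structure: their Dyadic and Triadic systems are built in different ways, yet have the same $I$-measure. Such examples are a standard argument that redundant, unique and synergistic information lie outside Shannon's theory.

Down and Mediano [3] exposed a gap in that argument. Shannon's theory assigns an entropy to every partition of the outcome space, and the named variables give only a few of these partitions. Their logarithmic decomposition splits all of these entropies into atoms, and one set of atoms does separate the two systems. They therefore asked for either a classical PID stronger than MMI or a proof that none exists. They also observed that the atoms shared by independent variables cancel in *syzygies*, whose structure they left open.

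We determine the syzygies and use them to answer the question about PID. A classical PID stronger than MMI exists for two sources. However, no continuous classical PID can tell when a source offers a decision-maker an advantage.

### B. Relation to earlier work on PID and other decompositions

PID was introduced by Williams and Beer [4]. Bertschinger et al. [5] proposed that a source should have unique information exactly when it is better in some decision problem. This *Blackwell property* ties PID to the garbling order [6]. The less noisy and more capable orders [7] give variants [8], and the one-way secret key rate [9] is a closely related quantity [10].

Known impossibility theorems show that certain axioms contradict one another [11]–[13]; see [14] for a survey. Our axioms are consistent, since the measure of [5] satisfies them. We show that they cannot be realised by entropies. The argument of [2] does this for functions of the $I$-measure, but by [3] it does not extend to all partitions. We know of no earlier obstruction for that larger class.

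Barrett [15] found a collapse to MMI for Gaussian systems with a scalar target, where the two sources are always comparable by garbling. The collapse found here includes incomparable sources. The sequel [16] to [3] studies the signs of sets of atoms, whereas we study their vanishing. We use the expansion of atoms in terms of events that appears in [3] and is developed by Li [17].

### C. Main contributions

In section III we give a basis for the syzygies, for any finite alphabets and any number of sources (Theorem 4).

Section IV contains the main result. For three bits, a continuous classical PID that gives no unique information to a garbled source coincides with MMI on an open set containing incomparable sources (Theorem 9). This yields the impossibility results (Theorem 10). We then construct a classical bivariate PID which shows that additivity cannot be dropped from the axiomatic version (Theorem 13).

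In section V we extend the obstruction to the Blackwell property, for ternary variables, to fixed auxiliary noise and to polynomial formulas. In section VI we show that a fixed, label-invariant combination of atoms can separate the Dyadic and Triadic systems only if it is not additive.

Proofs not given in the text are in the appendix.

## II. Classical quantities

Let $\Omega$ be a finite outcome space and $\nabla$ the set of strictly positive distributions on it. Logarithms are natural, and $\eta(x)=x\log x$. For non-empty $S\subseteq\Omega$ put
$$
\mu(S)=\sum_{Q\subseteq S}(-1)^{|S\setminus Q|}\,\eta(p(Q)),\qquad\text{so that}\qquad \eta(p(Q))=\sum_{\varnothing\ne S\subseteq Q}\mu(S). \tag{1}
$$
The sets with $|S|\ge2$ are the **atoms** of [3], and $\mu$ extends additively to sets of atoms. For a variable $Y$ on $\Omega$, we call the image $Y(S)$ the **shadow** of $S$. The **content** of $Y$ is $\Delta Y=\{S:|Y(S)|\ge2\}$. One has $H(Y)=\mu(\Delta Y)$, and Boolean combinations of contents reproduce the $I$-measure [3].

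Grouping the second sum in (1) by shadows and inverting gives
$$
\sum_{S:\,Y(S)=A}\mu(S)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\eta(P(Y\in A')). \tag{2}
$$
The right-hand side is $\mu(A)$ computed from the distribution of $Y$.

**Definition 1.** An **entropy expression** is a function $E=\sum_S a(S)\mu(S)$ with fixed real coefficients, where $a$ vanishes on singletons.

These are exactly the real linear combinations of entropies of partitions of $\Omega$ [3]. By (1) we may also write
$$
E=\sum_{Q\neq\varnothing}c(Q)\,\eta(p(Q)),\qquad a(S)=\sum_{Q\supseteq S}c(Q). \tag{3}
$$
The condition on singletons says that $\sum_Q c(Q)p(Q)=0$. Hence (3) is homogeneous of degree one on positive measures.

**Definition 2.** A function $F:\nabla\to\mathbb R$ is **classical** if there is a finite list of entropy expressions, its **pieces**, such that at every $p$ the value $F(p)$ equals that of some piece. It is **logarithmically decomposable** if every piece is the measure of a set of atoms. A quantity defined for all finite alphabets has either property if it does so for each choice of alphabets.

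The second notion is that of [3], without its regularity condition. The rule that selects a piece is arbitrary, and neither the number of pieces nor their coefficients need be bounded as the alphabets grow. In particular, any formula built from entropies by linear combinations, and by maxima and minima over partitions, is classical.

## III. The syzygies of independence

Our tool is a special case of a theorem of Ostrowski [18], for which we include a proof.

**Lemma 3.** *Let $q_1,\dots,q_m$ be pairwise coprime non-constant real polynomials, positive on a non-empty open set $O\subseteq\mathbb R^d$. If a polynomial $\Phi$ satisfies $\Phi(u,\log q_1(u),\dots,\log q_m(u))=0$ for all $u\in O$, then $\Phi=0$.*

Applied to the linear forms $p(Q)$, the lemma shows that an entropy expression determines its coefficients.

Now let $\Omega=\mathcal T\times\mathcal X_1\times\dots\times\mathcal X_n$, with coordinates $T,X_1,\dots,X_n$ and $n\ge1$. Write $I_i=I(X_i;T)$ and
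$$
\mathcal Z=\{p\in\nabla:\ I_1=\dots=I_n=0\}.
$$
On $\mathcal Z$, any information about the target is purely synergistic. For $B\subseteq\mathcal T$ and $A\subseteq\mathcal X_i$, each with at least two elements, let
$$
\Sigma_i(B,A)=\{S:\ T(S)=B,\ X_i(S)=A\}.
$$
For fixed $i$, these sets partition $\Delta T\cap\Delta X_i$.

**Theorem 4 (Syzygies).** *The expressions $\mu(\Sigma_i(B,A))$ form a basis of the space of entropy expressions that vanish on $\mathcal Z$.*

For $n=1$ this describes the cancellation observed in [3]. The atoms shared by two independent variables cancel in blocks, with one block for each pair of shadows. No other linear relation holds for all independent distributions.

**Example 5.** Let $T,X_1,X_2$ be bits. Then $\mathcal Z$ is five-dimensional and contains the noisy XOR gates. Each source has a single block, namely $\Delta T\cap\Delta X_i$. Thus, in the $247$-dimensional space of entropy expressions, only the combinations $\alpha I_1+\beta I_2$ vanish on $\mathcal Z$.

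**Proposition 6.** *Let $F$ be classical, zero on $\mathcal Z$, and continuous at each point of $\mathcal Z$. There is an open set $O\subseteq\nabla$, with $O\cap\mathcal Z$ dense in $\mathcal Z$, on which $F$ uses only pieces that vanish identically on $\mathcal Z$.*

*Proof.* The set $\mathcal Z$ is parameterised by a prior on $T$ and a channel to the sources whose single-source marginals do not depend on $T$. These parameters range over a convex set, on which every piece is analytic. Hence, on a dense subset of $\mathcal Z$, each piece that does not vanish identically on $\mathcal Z$ is non-zero. Near a point of this subset such pieces are bounded away from zero, while $F$ tends to zero. ∎

## IV. Classical partial information decompositions

### A. Definitions and a first consequence

From now until section VI there are two sources. We write $X_1\preceq X_2$, and call $X_1$ a **garbling** of $X_2$, if the channel $T\to X_1$ is the channel $T\to X_2$ followed by another channel. We call $X_2$ **more capable** than $X_1$ if $I_1\le I_2$ for every prior on $T$, with the channels held fixed. The less noisy order lies between these two orders [7].

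A quantity is **label-invariant** if it is unchanged when an alphabet is mapped injectively into another. In particular, it ignores symbols of probability zero.

**Definition 7.** A **PID** is a label-invariant redundancy $I_\cap(X_1,X_2;T)$ defined for all finite systems. Its unique informations are $U_i=I_i-I_\cap$, and its synergy is $I_\cap-I(X_1;X_2;T)$. We consider five properties.

- **(LP)** All four parts are non-negative: $\max\{0,I(X_1;X_2;T)\}\le I_\cap\le\min\{I_1,I_2\}$.
- **(CO)** $I_\cap$ is continuous in the distribution.
- **(∗)** $I_\cap$ depends only on the distributions of $(T,X_1)$ and $(T,X_2)$.
- **(UM)** Replacing $T$ by a function of $T$ does not increase $U_i$.
- **(AD)** $I_\cap$ is additive over independent systems.

The measure of [5] has all five [5], [10]. MMI is the upper bound in (LP).

Properties (LP) and (∗) imply the **garbling condition**
$$
X_1\preceq X_2\ \Longrightarrow\ U_1=0, \tag{4}
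$$
and likewise with the sources exchanged. Indeed, the same pair marginals then arise from a Markov chain $T\to X_2\to X_1$, for which both bounds in (LP) equal $I_1$. The **Blackwell property** is (4) together with its converse.

Non-negativity alone already constrains a set of atoms severely.

**Corollary 8.** *Suppose that a PID satisfies (LP), and let $T,X_1,X_2$ be bits.*

1. *$I_\cap$ is not given by a single entropy expression on $\nabla$.*
2. *If $I_\cap$ is logarithmically decomposable, then $I_\cap\in\{0,\min\{I_1,I_2\}\}$ on an open set that meets $\mathcal Z$ densely.*

*Proof.* By (LP), $I_\cap$ vanishes on $\mathcal Z$ and is continuous there. A single expression would be $\alpha I_1+\beta I_2$ by Example 5. It must vanish whenever either $I_i$ does, so $\alpha=\beta=0$. This contradicts (LP) near three identical fair bits, where the co-information is positive.

For the second claim, $\alpha I_1+\beta I_2$ has atom coefficients $\alpha$, $\beta$ and $\alpha+\beta$ on three non-empty sets of atoms. It is therefore the measure of a set only if it is $0$, $I_1$ or $I_2$. Now apply Proposition 6 and (LP). ∎

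### B. The collapse to minimum mutual information

We now allow arbitrary real coefficients. For three bits put $a_i=P(X_i=1)$, and let $\mathcal Z_\delta$ be the part of $\mathcal Z$ where $|a_i-\tfrac12|<\delta$ for both $i$.

**Theorem 9 (Collapse).** *Let $T,X_1,X_2$ be bits, and let $U$ be a continuous classical function on $\nabla$ that vanishes whenever $X_1\preceq X_2$.*

1. *There are $\delta>0$ and an open set $O$, meeting $\mathcal Z_\delta$ densely, such that $U=0$ at every point of $O$ with $I_1\le I_2$.*
2. *$U$ vanishes on a non-empty open subset of $O$ on which neither source is more capable than the other, and on which $I(X_1;V)>I(X_2;V)$ for a bit $V$ obtained by passing $T$ through a channel.*

Suppose that a continuous classical PID satisfies the garbling condition for both sources. Applying the theorem to $U_1$ and $U_2$ shows that the PID equals MMI on an open set meeting some $\mathcal Z_\delta$ densely.

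*Proof.* We use the coordinates $\pi=P(T=1)$, $a_1$, $a_2$,
$$
k_t=P(X_1=X_2=1\mid T=t),\qquad d_i=P(X_i=1\mid T=1)-P(X_i=1\mid T=0).
$$
They identify $\nabla$ with an open subset of $\mathbb R^7$, and $\mathcal Z$ with its slice $d_1=d_2=0$. We have $P(X_i=1\mid T=t)=a_i+d_i(t-\pi)$.

Mutual information is convex in the channel, so $I_i$ is convex in $d_i$. It vanishes only at $d_i=0$, and hence increases strictly with $|d_i|$ on each side of zero. Taylor expansion gives
$$
I_i=d_i^2\,K(\pi,a_i,d_i),\qquad K(\pi,a,0)=\frac{\pi(1-\pi)}{2a(1-a)}, \tag{5}
$$
with $K$ continuous.

*Step 1: finitely many slopes.* Every point of $\mathcal Z$ is a garbling, so Proposition 6 applies. By Example 5, on an open set $O_0$ meeting $\mathcal Z$ densely, $U$ switches among finitely many pieces $\alpha I_1+\beta I_2$. Choose $s_0\in(0,1)$ so that, for each non-zero piece, $\alpha s+\beta$ has no root in $(s_0,1)$. Then choose $\delta\in(0,\tfrac12)$ so small that
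$$
\theta^2(1-4\delta^2)>s_0,\qquad\text{where }\theta=\frac{1-2\delta}{1+2\delta}.
$$

Fix $z\in O_0\cap\mathcal Z_\delta$, and take a coordinate box centred at $z$, inside $O_0$, on which $|a_i-\tfrac12|<\delta$. By (5) we can make the box so small that
$$
|d_1|=\theta|d_2|\ne0\quad\Longrightarrow\quad I_1/I_2>s_0. \tag{6}
$$
Let $O$ be the union of these boxes.

*Step 2: garblings pass the last slope below one.* Take $p$ in a box, with $I_1\le I_2$. Suppose first that $d_1=vd_2$ with $|v|\le\theta$. Then $a_1+v(x-a_2)\in[0,1]$ for $x\in\{0,1\}$, by the choice of $\theta$. Using this number as the probability of output $1$ on input $x$ exhibits $X_1$ as a garbling of $X_2$. So $U(p)=0$.

Otherwise $|d_1|>\theta|d_2|$, and $d_2\ne0$ because $I_1\le I_2$. Shrink $d_1$ until $|d_1|=\theta|d_2|$, keeping the other coordinates fixed. Let $\Gamma$ be this segment with $p$ removed. By (6) and monotonicity, $s_0<I_1/I_2<1$ on $\Gamma$, so no non-zero piece vanishes there.

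The subset $\{U\ne0\}$ of $\Gamma$ is therefore the finite union of the closed sets $\{U=E\}$, over the non-zero pieces $E$. It is also open, and it misses the far endpoint, which is a garbling. As $\Gamma$ is connected, this subset is empty. Continuity gives $U(p)=0$, proving the first claim.

*Step 3: the equality $I_1=I_2$ depends on the prior.* Choose $z\in O_0\cap\mathcal Z_\delta$ with $a_1(1-a_1)\ne a_2(1-a_2)$. Changing only $d_1$ and $d_2$, choose a point $p$ of its box with $d_1,d_2>0$ and $I_1=I_2$.

Keep the channels of $p$ fixed. Let $I_i(\tau)$ be the mutual information when $P(T=1)=\tau$, and put $g(\tau)=I_1(\tau)-I_2(\tau)$. Then
$$
I_i''(\tau)=-\frac1{w_i(\tau)},\qquad w_i=\frac{q_i(1-q_i)}{d_i^2},\qquad q_i=a_i+d_i(\tau-\pi).
$$
Each $w_i$ is a quadratic with leading coefficient $-1$, whose roots are $1/d_i$ apart. If $w_1=w_2$ identically, then $d_1=d_2$, and evaluation at $\pi$ contradicts the choice of $z$. Hence $w_1-w_2$ is a non-zero affine function, and $g''=(w_1-w_2)/(w_1w_2)$ has at most one zero in $(0,1)$.

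We have $g(0)=g(\pi)=g(1)=0$. If also $g'(\pi)=0$, Rolle's theorem would give $g''$ two zeros. So $g$ takes both signs, and neither source is more capable than the other.

Choose $\tau_0$ with $g(\tau_0)<0$, and write $\pi=\lambda\tau_0+(1-\lambda)e$ with $e\in\{0,1\}$ and $0<\lambda<1$. Generate from $T$ a bit $V$ whose posteriors on $T$ are $\tau_0$ and $e$, with probabilities $\lambda$ and $1-\lambda$. Then $I(X_i;V)=I_i(\pi)-\lambda I_i(\tau_0)$, so
$$
I(X_1;V)-I(X_2;V)=-\lambda g(\tau_0)>0.
$$
With the channel $T\to V$ held fixed, all these strict inequalities persist near $p$. The nearby points of the box with $I_1<I_2$ form the required open set. ∎

### C. Impossibility

**Theorem 10.**

1. *For three bits, no continuous classical function on $\nabla$ has a zero set that contains $\{X_1\preceq X_2\}$ and is contained in $\{X_2\text{ is more capable than }X_1\}$. In particular, no continuous classical PID has the Blackwell property, or its less-noisy or more-capable analogue.*
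2. *No classical PID satisfies (LP), (CO), (∗), (UM) and (AD).*

*Proof.* The first claim follows from the second part of Theorem 9.

For the second claim, (4) and Theorem 9 give a system with $U_1=0$ and a noisy copy $V$ of $T$ with $I(X_1;V)>I(X_2;V)$. Write $V=N(T)$, where $N$ is a random function independent of $(T,X_1,X_2)$. The system with constant sources and target $N$ has no unique information, by (LP). By (AD), $U_1$ is still zero for the target $(T,N)$. By (UM), it is at most zero for the target $V$. But (LP) makes it at least $I(X_1;V)-I(X_2;V)>0$. ∎

Thus the unique information of [5] is not classical. Neither is the one-way secret key rate. By its single-letter formula with bounded auxiliary alphabets [9], [10], that rate is continuous, vanishes on garblings, and is at least $I(X_1;V)-I(X_2;V)$.

**Remark 11.** The first claim needs continuity. Take $I_\cap$ to be MMI when one source is a garbling of the other, and $\max\{0,I(X_1;X_2;T)\}$ otherwise. This is logarithmically decomposable, and it has the Blackwell property because its switching rule tests for garbling directly.

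### D. A classical PID stronger than MMI

A good deal survives if additivity is given up. We reveal the target in stages and apply MMI at each stage.

**Definition 12.** A **chain** is a sequence $F_0,\dots,F_k$ of successively finer partitions of $\mathcal T$, running from the trivial partition to the partition into singletons. Regarding each $F_j$ as a function of $T$, put
$$
I_\cap^{\mathrm{ch}}=\min_{\text{chains}}\ \sum_{j=1}^k\ \min_{i=1,2} I(X_i;F_j\mid F_{j-1}).
$$

Taking minima term by term goes back to [4]. The resulting unique information resembles the key rate formula of [9], with deterministic auxiliary variables.

**Theorem 13.** *$I_\cap^{\mathrm{ch}}$ is a logarithmically decomposable PID satisfying (LP), (CO), (∗) and (UM). It satisfies the identity axiom of [19], namely $I_\cap^{\mathrm{ch}}(X_1,X_2;X_1X_2)=I(X_1;X_2)$. Its value is zero on the Dyadic system and one bit on the Triadic system.*

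MMI fails the identity axiom and assigns one bit to both systems. By Theorem 10, no classical PID with these four properties can also be additive.

## V. Behaviour under refinements and non-linear formulas

One might try to escape Theorem 10 by refining the outcome space with auxiliary noise, or by multiplying and dividing entropies. For the Blackwell property, each of these fails once the variables are ternary.

**Theorem 14.** *Let $T,X_1,X_2$ each take three values, and let $\mathcal G=\{p\in\nabla:X_1\preceq X_2\}$.*

1. *$\mathcal G$ is not defined by any finite Boolean combination of polynomial equations and inequalities in entropy expressions.*
2. *Fix finitely many channels from $\Omega$ to finite sets. No continuous function that switches among finitely many linear combinations of their output entropies has zero set $\mathcal G$.*

The first claim needs no continuity. It excludes every semialgebraic function of entropies of partitions of $\Omega$.

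## VI. The Dyadic and Triadic systems

The quantity used in [3] to separate these systems is $\mu(R_2)$. Here $R_2$ consists of the atoms containing two outcomes that differ in every coordinate. This is one of many label-invariant choices of atoms, and Theorem 4 identifies the additive ones.

**Theorem 15.** *Let $F$ be a label-invariant function of systems of $r$ finite variables. Suppose that on each product of alphabets, $F$ is given by one entropy expression for all distributions, including those without full support. Then $F$ is additive over independent systems if and only if it is a fixed linear combination of the joint entropies $H(X_J)$, $J\subseteq\{1,\dots,r\}$.*

**Corollary 16.** *No additive quantity of this kind separates the Dyadic and Triadic systems. In particular, $\mu(R_2)$ is not additive.*

*Proof.* The two systems have the same joint entropies [2], while $\mu(R_2)$ takes the values zero and one bit [3]. ∎

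The condition on supports matters. The Gács–Körner common information is additive and separates the two systems, but its set of atoms changes with the support.

## VII. Conclusion

### A. Main contributions

We determined the syzygies of logarithmic atoms under independence. Near generic purely synergistic systems of three bits, they leave a non-negative classical PID only the two numbers $I_1$ and $I_2$ to work with. Continuity and the garbling condition then force a local collapse to MMI, which rules out the Blackwell property and its less-noisy and more-capable variants. The same syzygies identify the $I$-measure as the additive part of the logarithmic decomposition, in the sense of Theorem 15.

### B. Limitations

Theorems 9 and 10 use the garbling condition. For decompositions that reject it, our obstruction is the weaker Corollary 8. The collapse is local, and we give no lower bound on how well classical quantities can approximate unique information.

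We have not decided whether (UM) can be removed from Theorem 10, or whether Theorem 15 extends to continuous quantities with several pieces. Theorem 14 treats noise and non-linearity separately. The construction of Theorem 13 is for two sources.

### C. Implications

Entropies of partitions can separate the Dyadic and Triadic systems, and they can support a non-negative bivariate PID with the identity property. They cannot, with finitely many pieces and continuously, detect an advantage in decision problems or in one-way key agreement. The optimisations over couplings and channels in [5] and [9] therefore cannot be replaced by any finite search over linear combinations of entropies of partitions.

## Appendix: Proofs for results

### Proof of Lemma 3

The set $G=\mathbb C^d\setminus\{q_1\cdots q_m=0\}$ is connected, and the assumed identity persists under analytic continuation along loops in $G$.

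The $q_j$ remain coprime over $\mathbb C$. So for each $j$ there is a point where $q_j$ vanishes and the others do not. Take a small circle about that point, in a complex line on which $q_j$ is not identically zero. Going round it adds $2\pi i k_j$ to $\log q_j$, for some integer $k_j\ge1$, and leaves the other logarithms unchanged.

For each $u\in O$, the polynomial $\Phi(u,\cdot)$ therefore vanishes on $\prod_j(\log q_j(u)+2\pi i k_j\mathbb Z)$. This is a product of infinite sets, so $\Phi(u,\cdot)=0$. As $O$ is open, $\Phi=0$. ∎

### Proof of Theorem 4

*The blocks vanish and are independent.* Inverting (1) over both shadows gives
$$
\mu(\Sigma_i(B,A))=\sum_{B'\subseteq B,\ A'\subseteq A}(-1)^{|B\setminus B'|+|A\setminus A'|}\,\eta\big(P(T\in B',X_i\in A')\big).
$$
On $\mathcal Z$ each probability factorises, and $\eta(xy)=y\eta(x)+x\eta(y)$. The alternating sum of a measure over the subsets of a set with at least two elements is zero, so both resulting sums vanish.

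An atom $B\times A$, with the other sources held constant, lies in $\Sigma_i(B,A)$ and in no other block. This gives linear independence.

*Factorising the events.* Let $E$, written as in (3), vanish on $\mathcal Z$. Put $\mathcal X=\prod_i\mathcal X_i$. Let $\Lambda$ be the vector space of families $(\kappa_t)_{t\in\mathcal T}$ of signed measures on $\mathcal X$ whose single-source marginals do not depend on $t$. By homogeneity, $E$ vanishes at $p(t,x)=\pi_t\kappa_t(x)$ for all positive $\pi\in\mathbb R^{\mathcal T}$ and all positive $\kappa\in\Lambda$. These parameters form a non-empty open set.

If the event $Q$ has sections $Q_t\subseteq\mathcal X$, then
$$
p(Q)=\sum_t\pi_t\,\kappa_t(Q_t).
$$

Call a non-empty set of the form $\{x:x_i\in A\}$ a *cylinder*. For non-empty $C$ and $C'$, we claim that the linear forms $\kappa_t(C)$ and $\kappa_{t'}(C')$ on $\Lambda$ are proportional exactly when $C=C'$ and either $t=t'$ or $C$ is a cylinder.

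Sufficiency is clear. For necessity, families that are constant in $t$ force $C=C'$, with ratio one. If $t\ne t'$, the indicator of $C$ must then annihilate every signed measure with zero marginals. It is therefore a sum $\sum_i u_i(x_i)$. Two non-constant summands would give at least three values, so $C$ is a cylinder. For a cylinder we write $\kappa(C)$ for the common form.

The bilinear form $p(Q)$ is reducible exactly when its non-zero coefficients $\kappa_t(Q_t)$ are all proportional. There are thus three kinds of non-empty event:

- $Q=B\times C$ with $C$ a cylinder, where $p(Q)=\pi(B)\kappa(C)$;
- $Q=\{t\}\times C$ with $C$ not a cylinder, where $p(Q)=\pi_t\kappa_t(C)$;
- all others, for which $p(Q)$ is irreducible.

Distinct events give non-proportional forms, as one sees from constant families. So each event of the second or third kind has an irreducible factor that divides no other $p(Q')$. Expanding the logarithms over irreducible factors and applying Lemma 3 gives $c(Q)=0$ for these events. The coefficients of $\log\kappa(C)$ and $\log\pi(B)$ then give
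$$
\sum_{B\ni t}c(B\times C)=0,\qquad \sum_{C\ni x}c(B\times C)=0, \tag{7}
$$
for all $t$ and $x$, where $C$ ranges over cylinders.

*Returning to atoms.* For non-empty $A\subsetneq\mathcal X_i$, put $c_i(B,A)=c(B\times\{x_i\in A\})$. Varying $x_i$ alone in the second equation of (7) shows that the sum of $c_i(B,A)$ over proper sets $A\ni x_i$ does not depend on $x_i$. Define $c_i(B,\mathcal X_i)$ to be minus this sum. Then
$$
\sum_i c_i(B,\mathcal X_i)=c(B\times\mathcal X),\qquad \sum_{A\ni x_i}c_i(B,A)=0,\qquad \sum_{B\ni t}c_i(B,A)=0.
$$
The last equation holds for proper $A$ by (7), and hence for $A=\mathcal X_i$ by linearity. By (3),
$$
a(S)=\sum_i\alpha_i\big(T(S),X_i(S)\big),\qquad \alpha_i(B,A)=\sum_{B'\supseteq B,\ A'\supseteq A}c_i(B',A').
$$
The equations above show that $\alpha_i(B,A)=0$ when $B$ or $A$ is a singleton. Hence $E=\sum_{i,B,A}\alpha_i(B,A)\,\mu(\Sigma_i(B,A))$, with the sum over $|B|,|A|\ge2$. ∎

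### Proof of Theorem 13

There are finitely many chains, which gives (CO), and (∗) is immediate. Chains restrict to smaller alphabets and extend to larger ones, and repeated partitions contribute zero. This gives label invariance.

The $j$th term of a chain is the measure of $\Delta X_i\cap(\Delta F_j\setminus\Delta F_{j-1})$, for the minimising source $i$. These sets are disjoint for different $j$. So $I_\cap^{\mathrm{ch}}$ is always the measure of a set of atoms.

The one-step chain gives $I_\cap^{\mathrm{ch}}\le\min\{I_1,I_2\}$. Every term is non-negative. Moreover,
$$
I(X_1;F_j\mid F_{j-1})=I(X_1;X_2\mid F_{j-1})-I(X_1;X_2\mid F_j)+I(X_1;F_j\mid X_2,F_{j-1}),
$$
and likewise with the sources exchanged. Dropping the last term and summing over $j$ gives $I_\cap^{\mathrm{ch}}\ge I(X_1;X_2;T)$. This proves (LP).

By the chain rule,
$$
U_1=\max_{\text{chains}}\ \sum_j\max\big\{0,\ I(X_1;F_j\mid F_{j-1})-I(X_2;F_j\mid F_{j-1})\big\}.
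$$
A chain for a function of $T$ extends to a chain for $T$ by one more step, which contributes a non-negative term. The same holds for $U_2$, proving (UM).

For $T=(X_1,X_2)$, the chain through $F_1=X_1$ has value $I(X_1;X_2)$. This is also the lower bound in (LP), so the identity axiom holds.

Finally, let $u,v,w$ be independent fair bits. In the Dyadic system, $X_1=(u,v)$, $X_2=(v,w)$ and $T=(w,u)$. The chain through $F_1=w$ has value zero. In the Triadic system, $X_1=(u,w)$, $X_2=(v,w)$ and $T=(u\oplus v,w)$. The two source channels coincide, so every chain has value $I_1$, which is one bit. ∎

### Proof of Theorem 14

Let $P_i$ be the $3\times3$ matrix with entries $P(T=t,X_i=x)$. When $P_2$ is invertible, the rows of $M=P_2^{-1}P_1$ sum to one, and $p\in\mathcal G$ exactly when $M$ has no negative entry.

Choose a positive invertible $P_2$ and a stochastic matrix $M$ whose only zero is $M_{11}$. Put $P_1=P_2M$, and make the sources conditionally independent given $T$. This defines a point $p^*\in\nabla$.

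Let $u$ be the first column of $P_1$, and let $v,w$ be the last two columns of $P_2$. Their nine entries and the total mass are linearly independent forms in $p$. To see this, note that $p(t,1,1)$, $p(t,2,2)$ and $p(t,2,3)$ occur only in $u_t$, $v_t$ and $w_t$ respectively, while $p(1,2,1)$ occurs in none of the nine. We may therefore complete them to affine coordinates $(u,v,w,y)$ on $\nabla$.

Let $W$ be a small piece, around $p^*$, of the hypersurface
$$
u=\lambda v+\nu w,
$$
with free parameters $(\lambda,\nu,v,w,y)$. On $W$ we have $M_{11}=0$ and all other entries are positive, so $W\subseteq\mathcal G$. By Cramer's rule $M_{11}=\det(u,v,w)/\det P_2$, and $v,w$ are linearly independent. Perturbing $u$ shows that every point of $W$ is a limit of points outside $\mathcal G$.

An affine function $\ell=\alpha\cdot u+m(v,w,y)$ restricts on $W$ to
$$
\lambda(\alpha\cdot v)+\nu(\alpha\cdot w)+m(v,w,y).
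$$
This restriction determines $\ell$, and it is irreducible whenever $\ell$ is non-constant. Irreducibility is clear if $\alpha=0$. Otherwise, in any factorisation, one factor is free of $\lambda$ and $\nu$. That factor divides the coprime forms $\alpha\cdot v$ and $\alpha\cdot w$, so it is constant.

Lemma 3 therefore applies, on every open part of $W$, to any family of positive, non-constant, pairwise non-proportional affine functions.

For the first claim, take the functions $p(Q)$ with $\varnothing\ne Q\ne\Omega$. The lemma shows that the corresponding $\eta(p(Q))$ are algebraically independent on every open part of $W$. Write each polynomial in a proposed definition of $\mathcal G$ as a polynomial in these quantities. Each is either the zero polynomial or non-zero on a dense open subset of $W$. Hence all their signs are constant on some neighbourhood, in $\nabla$, of some point of $W$. Membership of $\mathcal G$ is not constant on that neighbourhood, which is a contradiction.

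For the second claim, output probabilities are linear in $p$, and each is either identically zero or positive on $\nabla$. After collecting proportional ones, every piece has the form $\ell_0+\sum_jc_j\ell_j\log\ell_j$, with $\ell_0$ affine and the $\ell_j$ a family as above. By the lemma, a non-zero piece is non-zero on a dense open subset of $W$.

Choose a point of $W$ at which no non-zero piece vanishes. A continuous function that vanishes there can use only the zero piece nearby. It therefore also vanishes at points outside $\mathcal G$. ∎

### Proof of Theorem 15

Joint entropies are additive, so we need only prove the converse.

By (1), an atom containing an outcome of probability zero has measure zero. Label invariance and the uniqueness of coefficients then show that the coefficient $a(S)$ of $F$ is preserved by injections of the alphabets. So $a(S)$ depends only on $S$, up to relabelling of each coordinate.

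Take two products of $r$ alphabets, $\Omega'$ and $\Omega''$. Regard $\Omega'\times\Omega''$ as a product of $r$ alphabets by pairing coordinates. For a distribution $p$ on it with marginals $p'$ and $p''$, consider
$$
F(p)-F(p')-F(p'').
$$
By (2), this is an entropy expression with coefficients $a(S)-a(S')-a(S'')$, where $S'$ and $S''$ are the two shadows of $S$. Additivity says that it vanishes on product distributions. By Theorem 4 with $n=1$, its coefficients depend only on $(S',S'')$. Hence
$$
a(S)=a(S'\times S''). \tag{8}
$$

Any product of alphabets splits into two factors: its $i$th alphabet, with the other variables constant, and its remaining alphabets. Applying (8) to this splitting for $i=1,\dots,r$ in turn replaces $S$ by the box $\prod_iX_i(S)$. Thus $a(S)$ depends only on the side lengths $n_i=|X_i(S)|$.

Suppose that $n_i\ge2$. The set $\{1,\dots,n_i\}\times\{1,2\}$ has subsets of sizes $n_i$ and $n_i+1$ that project onto both factors. Multiplying each by the other sides gives two boxes, with $i$th sides $n_i$ and $n_i+1$. Both have the same pair of shadows, namely the original box and a two-point set varying only in coordinate $i$. By (8) their coefficients agree.

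So $a(S)$ depends only on $J=\{i:n_i\ge2\}$. The atoms with a given non-empty $J$ form the set
$$
\bigcap_{i\in J}\Delta X_i\ \setminus\ \bigcup_{i\notin J}\Delta X_i,
$$
whose measure is a region of the $I$-measure [3]. Hence $F$ is a fixed linear combination of these regions, and so of the joint entropies. ∎
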